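# Dimension-Free Distributionally Robust Optimization with Wasserstein Distance under a Divergence Bound or Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duality reduces the worst-case expectation over a Wasserstein ball to one global maximization for each nominal point. If the loss is known only through its values, this requires a number of evaluations that is exponential in the dimension. In this paper we show that the obstacle disappears in two settings, for every measurable loss with values in $[0,1]$ and every fixed additive accuracy $\varepsilon$.

Our results are four-fold.

(i) Suppose that a Euclidean Wasserstein ball is intersected with a $\phi$-divergence ball, with $\phi$ superlinear. Then the worst-case expectation can be estimated, and a nearly worst-case distribution can be sampled, with a number of evaluations that does not depend on the dimension. The nominal distribution may be a smooth log-concave distribution whose Langevin diffusion can be sampled, a homogeneous Poisson process, or a Gaussian kernel density estimate. The bound is polynomial in the likelihood ratio that the divergence permits, with a degree polynomial in $1/\varepsilon$. For kernel estimates it is also polynomial in the sample size, and exponential in the squared ratio of radius to bandwidth.

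(ii) The value over an ordinary Euclidean Wasserstein ball, centered at any distribution that can be sampled, has dimension-free complexity when the loss is averaged over independent Gaussian noise. The bound is exponential in the fourth power of the ratio of radius to noise level.

(iii) In both settings the minimax problem can be solved with dimension-free oracle complexity when the loss is convex and Lipschitz in a bounded decision.

(iv) Conversely, any ambiguity set that can be handled with few evaluations for all such losses approximately satisfies a likelihood ratio bound. For Gaussian nominal distributions and $\phi$ finite near $1$, superlinearity is necessary as well as sufficient.

## 1. Introduction

A decision maker chooses $x\in X$ and then incurs a loss $\Psi(x,\xi)$ that depends on an uncertain $\xi\in\Xi$. Distributionally robust stochastic optimization (DRSO) protects against errors in a nominal distribution $\nu$ of $\xi$ by solving
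$$
\inf_{x\in X}\ \sup_{\mu\in\mathfrak M}\ \mathbb E_\mu[\Psi(x,\xi)]. \tag{DRSO}
$$
Gao and Kleywegt [13] ask for a set $\mathfrak M$ that respects the geometry of $\Xi$ and keeps this problem tractable. They argue for Wasserstein balls over $\phi$-divergence balls, and they prove that, on any Polish space and for any measurable loss,
$$
\sup_{W_p(\mu,\nu)\le\theta}\mathbb E_\mu[\Psi]
=\inf_{\lambda\ge0}\Big\{\lambda\theta^p+\int\sup_{\xi}\big[\Psi(\xi)-\lambda d^p(\xi,\zeta)\big]\,\nu(d\zeta)\Big\}. \tag{1}
$$

The identity is completely general, but its use as an algorithm is not. The complexity discussion in [13] presupposes an oracle for the inner supremum, and supplies one for piecewise linear and piecewise concave losses. The output of a simulation, a failure indicator or a neural network has no such structure. We ask whether geometric robustness can be computed for such losses when $\xi$ has high dimension.

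### 1.1. Motivation: The Cost of the Inner Maximization

A Wasserstein ball lets the adversary concentrate mass on a set that no efficient search will find. For this reason (1) requires exponentially many evaluations, even for Lipschitz losses (Proposition 3).

A natural remedy is to keep only those distributions that are also statistically plausible:
$$
\mathfrak M:=\{\mu:\ W_p(\mu,\nu)\le\theta,\ \ I_\phi(\mu,\nu)\le\rho\}. \tag{2}
$$
At first sight this makes matters worse, because the divergence constraint couples the inner maximizations in (1). Sampling scenarios does not help either.

**Example 1.** Let $\nu=N(0,I_n)$ and $\Psi(\xi)=\mathbf 1\{\xi_1>0\}$, and use Kullback–Leibler divergence with $\rho\ge\theta^2/2$. A shift by $\theta$ along the first axis is feasible, and it raises the expected loss from $1/2$ to $\mathbb P\{N(0,1)\le\theta\}$.

Now replace $\Xi$ by fewer than $e^{cn}$ independent scenarios, for a small constant $c$. With high probability all scenarios are at least $\sqrt n$ apart. The resulting linear program can move mass at most $(\theta/\sqrt n)^p$, so it returns essentially the sample average.

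Nevertheless, we show that (2) is tractable. The reason is that, up to small errors that do not depend on the dimension, *a bound on the distance of a coupling is equivalent to a bound on its likelihood ratio relative to one step of a diffusion*. This turns (2) into a flow problem on a graph of bounded degree, which can be solved locally.

### 1.2. Related Work

Strong duality is due to [6, 13, 19]. Algorithms based on it use piecewise concavity [19], smoothness together with a penalty large enough to make the inner problem concave [22], or optimization oracles [9]. Models that combine transport with divergences are studied in [4, 5], and entropic regularization in [25]. We know of no published dimension-free guarantee for (2) that covers arbitrary bounded losses.

Several results in theoretical computer science are close in spirit.

- Beigi et al. [3] transport a Gaussian distribution to its restriction to a black-box set in polynomial time. Their cost matches Talagrand's inequality, which is the worst case over sets, whereas DRSO requires the best cost for the given loss.
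- Neeman [21] tests surface area with a dimension-free number of queries, using the heat semigroup.
- De, Mossel and Neeman [12] estimate the correlation of a black-box function with functions of a few linear forms. Maximizing a Gaussian-smoothed loss [10] over a single shift is a problem of this type, so their work is the nearest precedent for Theorem 2.

Our proofs draw on known ideas. The link between distance and diffusion underlies Varadhan's formula [15] and the Schrödinger problem [18]; see [20] for a treatment in abstract metric spaces. We use it through the inequalities of Davies and Gaffney [11] and Wang [24]. Our flow algorithm combines stateless updates for packing problems [1], the early termination used in local matching algorithms [16, 26], and the recursive evaluation of stochastic iterates [8]. The proof of Theorem 2 uses a PAC-Bayesian argument [7].

### 1.3. Main Contributions

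All losses take values in $[0,1]$, and all errors are additive. Let $L$ be the likelihood ratio at which the slope of $\phi$ reaches $\rho/\varepsilon$. For Kullback–Leibler divergence, $L=e^{\rho/\varepsilon}$.

- *Dimension-Free Complexity.* Let $\phi$ be superlinear, and let $\nu$ be smooth and log-concave with a Langevin diffusion that can be sampled. The worst-case expectation over (2) can be computed to accuracy $O(\varepsilon)$ with $(2L)^{\mathrm{poly}(p/\varepsilon)}$ oracle calls, whatever the dimension and the radius (Theorem 1). The theorem also covers Poisson processes. With extra factors, it covers multimodal densities with a Hessian bound and Gaussian kernel estimates.

- *The Minimax Problem.* For losses that are convex and Lipschitz in a bounded decision, (DRSO) can be solved with a number of oracle calls that depends on neither the dimension of $\xi$ nor that of $x$ (Corollary 1).

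- *Ordinary Wasserstein Balls.* Suppose that the loss is averaged over Gaussian noise of standard deviation $\sigma$ per coordinate. Then no divergence constraint and no regularity of $\nu$ are needed. The Euclidean problem (1) can be solved with $\exp\big((1+\theta/\sigma)^4\mathrm{poly}(p/\varepsilon)\big)$ evaluations, in time linear in the dimension (Theorem 2).

- *Necessity.* Any ambiguity set that can be handled with $q$ evaluations for all measurable losses has likelihood ratios at most $3q$ relative to some distribution, up to a small mass (Theorem 3). For Gaussian $\nu$ in high dimension, polynomial dependence on $L$ is unavoidable (Proposition 3).

The exponents are large. These results determine which models are tractable at fixed accuracy, and we do not propose the algorithm for practical use.

Section 2 fixes the model. Section 3 proves the main theorem, and Section 4 applies it. Section 5 contains the lower bounds, and Section 6 concludes. Three auxiliary proofs are in the appendices.

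## 2. Notation and Preliminaries

Let $\Xi$ be a Polish space. Let $d:\Xi^2\to[0,\infty]$ be symmetric, lower semi-continuous and zero on the diagonal. For $p\in[1,\infty)$, $W_p^p(\mu,\nu)$ is the minimum of $\int d^p\,d\gamma$ over couplings $\gamma$ of $\nu$ and $\mu$. All sets and functions are Borel.

We write $|\gamma|$ for the mass of a measure, $\gamma_1,\gamma_2$ for its marginals, and $\|\cdot\|$ for the total variation norm. The distance between two densities is then their $L^1(\nu)$ distance.

The function $\phi:[0,\infty)\to[0,\infty]$ is convex and lower semi-continuous, with $\phi(1)=0$. We put $I_\phi(g\nu,\nu):=\int\phi(g)\,d\nu$. We call $\phi$ *superlinear* if $\phi(u)/u\to\infty$, in which case $I_\phi(\mu,\nu)=\infty$ unless $\mu\ll\nu$. Fix $\theta,\rho>0$, and let $v(\Psi):=\sup_{\mu\in\mathfrak M}\mathbb E_\mu[\Psi]$ with $\mathfrak M$ as in (2).

**Definition 1 (Effective likelihood ratio).** Let
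$$L(\varepsilon):=\sup\{u\ge1:\ \phi'_-(u)\le\rho/\varepsilon\},$$
where $\phi'_-$ is the left derivative, taken to be $+\infty$ to the right of the domain of $\phi$.

This quantity is finite for all $\varepsilon>0$ exactly when $\phi$ is superlinear.

**Assumption 1.** There are constants $K\ge0$ and $N\ge1$, and Markov kernels $P_t$ for $t>0$, such that the measures $R_t(d\zeta,d\xi):=\nu(d\zeta)P_t(\zeta,d\xi)$ are symmetric and satisfy the following.

(a) If $d\ge r$ on $A\times B$, then $R_t(A\times B)\le e^{-r^2/4t}$.

(b) Suppose that a measure on $(A\times B)\cap\{d\le r\}$ has mass at least $m>0$, and that both of its marginals are at most $\nu$. Then
$$
\sqrt{\log\frac1{R_t(A\times B)}}\ \le\ \frac r{\sqrt{4t}}+r\sqrt K+5\sqrt{\log\frac{2N}m}.
$$

The leading terms in (a) and (b) agree, and the dimension appears in neither.

**Proposition 1 (Nominal distributions).** *Assumption 1 holds in the following cases.*

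*(i) $\nu=e^{-V}d\xi$ on Euclidean $\mathbb R^n$, with $V$ smooth and $\nabla^2V\succeq-KI$. Here $N=1$, and $P_t$ is the transition kernel of $d\xi_t=-\nabla V(\xi_t)dt+\sqrt2\,dB_t$.*

*(ii) $\nu=\frac1N\sum_{i=1}^NN(\widehat\xi^i,\sigma^2I)$ on Euclidean $\mathbb R^n$, with arbitrary centers. Here $K=4/\sigma^2$.*

*(iii) $\nu=\nu_0\otimes N(0,s^2I)$ on $\Omega\times\mathbb R^n$, with $\nu_0$ any distribution on a Polish space $\Omega$. The distance is Euclidean between points with the same $\Omega$-coordinate, and infinite otherwise. Here $K=0$ and $N=1$.*

*(iv) $\nu$ is a homogeneous Poisson process on $[0,1]$. The distance is Euclidean between ordered vectors of arrival times of the same length, and infinite otherwise. Here $K=0$ and $N=1$.*

In cases (ii)–(iv), and for Gaussian $\nu$, the kernel $P_t$ can be sampled exactly by an explicit formula (Appendix A).

An *oracle call* is one evaluation of $\Psi$, one draw from $\nu$, or one draw from $P_t(\zeta,\cdot)$. We allow exact real arithmetic, elementary functions, uniform and Gaussian random numbers, and evaluation of $\phi$, $\phi'$ and $L$.

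We will need two max-flow min-cut theorems. Part (i) below is Strassen's theorem [17, 23]. Part (ii) is also classical, and a proof is included in Appendix A.

**Lemma 1.** *Let $\alpha_1,\alpha_2$ be finite measures on $\Xi$ with equal mass.*

*(i) For closed $F\subset\Xi^2$, some measure on $F$ with marginals at most $\alpha_1,\alpha_2$ has mass at least*
$$\inf\{\alpha_1(A^c)+\alpha_2(B^c):(A\times B)\cap F=\varnothing\}.$$

*(ii) For a finite measure $Q$ on $\Xi^2$, some $\pi\le Q$ with marginals at most $\alpha_1,\alpha_2$ has mass at least*
$$\inf_{A,B}\{\alpha_1(A^c)+\alpha_2(B^c)+Q(A\times B)\}.$$

## 3. Tractable Reformulation via Capacities

In this section Assumption 1 holds, $\phi$ is superlinear, and $\varepsilon\in(0,1/20]$. We suppress $x$ until Corollary 1. Set $L:=L(\varepsilon)$ and
$$
h:=\frac{\varepsilon\theta}p,\qquad J:=\Big\lfloor\frac{\theta\varepsilon^{-1/p}}h\Big\rfloor+1,\qquad \delta:=\frac{\varepsilon^2}{250J},
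$$
$$
\Lambda:=Jh\sqrt K+5\sqrt{\log\frac{2NL}\delta},\qquad t:=\frac{h^2}{16\Lambda^2}.
$$
For $j=1,\dots,J$, define the capacities and costs
$$
M_j:=e^{(2j+1)^2\Lambda^2},\qquad c_j:=\Big(\frac{(j-1)h}\theta\Big)^p\le\frac1\varepsilon .
$$
Note that $h/\sqrt{4t}=2\Lambda$.

### 3.1. From Distances to Capacities

**Lemma 2 (Distance and likelihood ratio).** *Let $1\le j\le J$.*

*(i) Let $\gamma$ be a measure on $\{d\le jh\}$ with $|\gamma|\le1$ and marginals at most $L\nu$. Then some $\pi\le M_jR_t$ has marginals at most those of $\gamma$, and $|\pi|\ge|\gamma|-\delta$.*

*(ii) Let $\pi\le(L/\delta)M_jR_t$. Then some measure $\gamma$ on $\{d\le(j+1)h\}$ has marginals at most those of $\pi$, and $|\gamma|\ge|\pi|-\delta$.*

*Proof.* (i) Consider any $A$ and $B$. If $\gamma(A\times B)\le\delta$, then $\gamma_1(A^c)+\gamma_2(B^c)\ge|\gamma|-\delta$. Otherwise, apply Assumption 1(b) to the restriction of $\gamma/L$ to $A\times B$, with $m=\delta/L$. This gives
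$$\sqrt{\log(1/R_t(A\times B))}\le2j\Lambda+\Lambda,$$
so $M_jR_t(A\times B)\ge1\ge|\gamma|$. In both cases the cut has value at least $|\gamma|-\delta$, and Lemma 1(ii) applies.

(ii) If $d>(j+1)h$ on $A\times B$, then Assumption 1(a) gives
$$
\pi(A\times B)\le\frac L\delta\,e^{(2j+1)^2\Lambda^2-(2j+2)^2\Lambda^2}\le\frac L\delta\,e^{-\Lambda^2}\le\delta .
$$
Hence $\pi_1(A^c)+\pi_2(B^c)\ge|\pi|-\delta$, and Lemma 1(i) applies. ∎

The measure $\pi$ need not connect nearby points. For Gaussian $\nu$ and small $t$, its pairs are at distance of order $\sqrt{nt}$. It only certifies that a short coupling exists between nearly the same marginals.

Lemma 2 loses a little mass, and $I_\phi$ need not be continuous in total variation. The next lemma restores feasibility. It is a flow decomposition argument, proved in Appendix B.

**Lemma 3 (Repair).** *Let $\gamma$ couple $\nu$ and $g\nu$, let $\gamma^b\le\gamma$, and let $\tilde g$ lie pointwise between $1$ and $g$. Then there is a probability density $g'$, pointwise between $1$ and $\tilde g$, such that*
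$$
\|g'-g\|\le2\big(|\gamma^b|+\|g-\tilde g\|\big),
$$
*and some coupling of $\nu$ and $g'\nu$ is at most $\gamma-\gamma^b$ off the diagonal.*

Next we truncate the slope of $\phi$. Let $L_0:=\inf\{u\in[0,1]:\phi'_+(u)\ge-\rho/\varepsilon\}$, let $[u]$ be the point of $[L_0,L]$ nearest to $u$, and put
$$
\bar\phi(u):=\phi([u])/\rho+|u-[u]|/\varepsilon . \tag{3}
$$
Then $\bar\phi$ is convex and $(1/\varepsilon)$-Lipschitz, and $0\le\bar\phi\le\phi/\rho$.

**Definition 2 (The flow problem).** The *sources* are the points $\zeta\in\Xi$, with measure $\nu$. The *sinks* are the pairs $(\xi,u)\in\Xi\times[0,L]$, with measure $\nu\otimes du$. The *edges* are the tuples $(j,\zeta,\xi,u)$, and on level $j$ they carry the measure
$$\eta:=(M_j/\delta)\,R_t(d\zeta,d\xi)\,du .$$
A *flow* is a measure $\pi\le\eta$ whose source and sink marginals are at most $\nu$ and $\nu\otimes du$. Its $\xi$-marginal is denoted by $g_\pi\nu$. A flow *has slack $k$* if
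$$
|\pi|\ge1-k\varepsilon^2,\qquad\int c_j\,d\pi\le1+k\varepsilon,\qquad\bar\phi(0)+\int\bar\phi'(u)\,d\pi\le1+k\varepsilon . \tag{4}
$$

The distance $d$ does not appear in this problem. The geometry enters only through $R_t$.

**Proposition 2 (Reformulation).**

*(i) For every $\mu\in\mathfrak M$ there is a flow with slack $1$ such that $\|g_\pi\nu-\mu\|\le5\varepsilon$.*

*(ii) For every flow with slack $3$ there is a $\mu\in\mathfrak M$ such that $\|g_\pi\nu-\mu\|\le16\varepsilon$.*

*Proof.* (i) Let $\mu=g\nu$, and let $\gamma$ be an optimal coupling. Let $\gamma^b$ be its restriction to $\{d\ge Jh\}$, and let $\tilde g:=\min\{g,L\}$. Markov's inequality gives $|\gamma^b|\le\varepsilon$, and (3) gives $\|g-\tilde g\|\le\varepsilon$.

Lemma 3 then yields a density $g'\le L$ with $\|g'-g\|\le4\varepsilon$ and $\int\bar\phi(g')\,d\nu\le1$. It also yields a coupling of $\nu$ and $g'\nu$ that lives on $\{d<Jh\}$ and has cost at most $\theta^p$.

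Split this coupling into the shells $(j-1)h\le d<jh$, and replace each shell by the measure given by Lemma 2(i). Then delete the pairs at which the total $\xi$-marginal has density below $\delta$. The remaining $\xi$-marginal is $g''\nu$, where $g''\le g'$ and
$$\|g'-g''\|\le(J+1)\delta\le\varepsilon^2 .$$

Attach to each pair a coordinate $u$ that is uniform on $[0,g''(\xi)]$. Its density is at most $1/\delta$, so the result is a flow, with $g_\pi=g''$. Since $c_j\le(d/\theta)^p$ on shell $j$, we have $\int c_j\,d\pi\le1$. Finally,
$$
\bar\phi(0)+\int\bar\phi'(u)\,d\pi=\int\bar\phi(g'')\,d\nu\le1+\varepsilon .
$$

(ii) The sink marginal has density at most $1$, and $\bar\phi'$ is nondecreasing. Therefore
$$\int\bar\phi(g_\pi)\,d\nu\le\bar\phi(0)+\int\bar\phi'(u)\,d\pi\le1+3\varepsilon .$$
The probability density $g:=g_\pi+1-|\pi|$ thus satisfies $\|g-g_\pi\|\le3\varepsilon^2$ and $\int\bar\phi(g)\,d\nu\le1+6\varepsilon$.

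On level $j$, the $(\zeta,\xi)$-marginal of $\pi$ is at most $(L/\delta)M_jR_t$. Apply Lemma 2(ii) to each level and add the results. This gives a measure $\gamma^\circ$ with marginals at most $\nu$ and $g\nu$, and with mass at least $1-4\varepsilon^2$. By Minkowski's inequality,
$$
\int d^p\,d\gamma^\circ\le\big(\theta(1+3\varepsilon)^{1/p}+2h\big)^p\le\theta^pe^{5\varepsilon}\le\theta^p(1+6\varepsilon).
$$

Complete $\gamma^\circ$ to a coupling of $\nu$ and $g\nu$ by adding a measure $\gamma^b$ of mass at most $4\varepsilon^2$. Apply Lemma 3 with $\tilde g:=[g]$, for which (3) gives $\|g-\tilde g\|\le\varepsilon(1+6\varepsilon)$. The resulting density satisfies
$$
\|g'-g\|\le3\varepsilon,\qquad W_p^p(g'\nu,\nu)\le\theta^p(1+6\varepsilon),\qquad I_\phi(g'\nu,\nu)\le\rho(1+6\varepsilon).
$$
Both $W_p^p$ and $I_\phi$ are convex, so $\mu:=(g'\nu+6\varepsilon\nu)/(1+6\varepsilon)$ belongs to $\mathfrak M$. Since $\|\mu-g'\nu\|\le12\varepsilon$, the claim follows. ∎

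### 3.2. Solving the Flow Problem Locally

The flow problem is infinite, but its degree is bounded independently of the dimension. We solve it in the following general setting.

Let $\alpha$ be a finite measure on a disjoint union $U\sqcup V$, with $\alpha(U)=1$. Let $\eta$ be a measure on edges, each of which has one endpoint in $U$ and one in $V$. Suppose that the two endpoint marginals of $\eta$ are $\Delta_U\alpha|_U$ and $\Delta_V\alpha|_V$, with $1\le\Delta_U,\Delta_V\le\Delta$. Suppose also that an edge can be sampled conditionally on either endpoint. A flow is a measure $\pi\le\eta$ whose endpoint marginals are at most $\alpha$.

**Lemma 4 (Local algorithm).** *Let $w$ be an edge weight with values in $[-1,1]$, and let $0<\delta\le1/40$. There is a randomized test that accepts or rejects a given edge after sampling and evaluating $w$ on at most $(\Delta/\delta)^{O(\delta^{-4})}$ edges, with the following property. The measure $\bar\pi(de):=\mathbb P\{e\text{ is accepted}\}\,\eta(de)$ dominates a flow $\pi$ such that*
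$$
|\bar\pi-\pi|\le42\delta,\qquad\int w\,d\pi\ \ge\ \sup_{\text{flows }\pi'}\int w\,d\pi'-174\delta .
$$

*Proof.* Let $f(z):=\min\{1,e^z\}$ and $F(z):=\int_{-\infty}^zf$. Then $F''\le f$ almost everywhere, and $f(z+z')\le e^{|z'|}f(z)$. Put
$$k_0:=\lceil\delta^{-2}\log(\Delta/\delta)\rceil,\qquad\tau:=\frac1{\delta k_0},\qquad T:=\lceil3k_0/\delta\rceil,$$
so that $\Delta e^{-\delta/\tau}\le\delta$.

*Step 1: Prices.* Each vertex $a$ generates prices $y_0(a),y_1(a),\dots$ from its own private randomness. Prices are multiples of $\delta\tau$ in $[0,2]$. Initially $y_0=2$ on $U$ and $y_0=0$ on $V$.

For an edge $e$ with endpoints $a,a'$, whose price sequences are generated independently, put
$$
z_k:=\frac{w(e)-y_k(a)-y_k(a')}\tau,\qquad\pi_k(de):=\mathbb E[f(z_k)]\,\eta(de).
$$
Let $\Delta_a$ be $\Delta_U$ or $\Delta_V$, according to the side of $a$. The *load* at $a$ is
$$\ell_k(a):=\Delta_a\,\mathbb E[f(z_k)\mid a,y_k(a)],$$
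where we average over an edge at $a$ and over the prices at its other endpoint. The integral of $\mathbb E\ell_k$ with respect to $\alpha$ is $|\pi_k|$ on each of $U$ and $V$.

Round $k$ at $a$ computes $y_{k+1}(a)$ as follows. Draw $m_a:=\lceil\Delta_a/\delta^2\rceil$ independent *candidates*. A candidate consists of an edge $e$ at $a$, a fresh price sequence for its other endpoint $a'$, and a uniform variable $\chi\in[0,1]$. It *survives stage* $j\le k$ if
$$
\chi\le f\Big(\frac{w(e)-y_k(a)-y_j(a')}\tau+(k-j)\delta\Big).
$$
Prices change by at most $\delta\tau$ per round, so the sets of survivors decrease with $j$. We compute $y_{j+1}(a')$ only for the survivors of stage $j$.

We *abort* the round as soon as some stage $j<k$ has more than $\delta^{-3}4^{k-j}$ survivors. Let $\hat\ell$ be $\Delta_a/m_a$ times the number of survivors of stage $k$. If the round aborts or $\hat\ell>1$, we raise the price by $\delta\tau$. Otherwise we lower it by $\delta\tau$. In both cases we clip it to $[0,2]$.

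The test in the lemma draws $k$ uniformly from $\{0,\dots,T-1\}$, simulates $y_k$ at both endpoints, and accepts with probability $f(z_k)$. Thus $\bar\pi=T^{-1}\sum_{k<T}\pi_k$.

*Step 2: Cost.* Let $C_k$ be the largest possible number of edges sampled to carry out round $k$ at one vertex, and let $m:=\lceil\Delta/\delta^2\rceil$. The abort rule gives
$$C_k\le m+\delta^{-3}\sum_{j<k}4^{k-j}C_j .$$
By induction, $C_k\le m(16\delta^{-3})^k$. Since $T=O(\delta^{-3}\log(\Delta/\delta))$, the stated bound follows.

*Step 3: Errors.* Condition on the prices of $a$ up to $y_k(a)$. Regard $\hat\ell$ as defined whether or not the round aborts. It has mean $\ell_k$ and variance at most $\delta^2\ell_k$. Chebyshev's inequality, applied separately for $\ell_k\ge1/2$ and $\ell_k<1/2$, gives
$$
|1-\ell_k|\ \mathbb P\{\hat\ell\text{ and }\ell_k\text{ lie on different sides of }1\}\le2\delta\ell_k .
$$

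Since $y_k(a)\ge y_j(a)-(k-j)\delta\tau$, the expected number of survivors of stage $j$ is at most
$$(m_a/\Delta_a)\,e^{2\delta(k-j)}\ell_j\le2\delta^{-2}2^{k-j}\ell_j .$$
By Markov's inequality, the round aborts with probability at most $2\delta\sum_{j<k}2^{j-k}\ell_j$.

Call the move *wrong* if it is upward when $\ell_k<1$, or downward when $\ell_k>1$. An abort can cause a wrong move only if $\ell_k<1$. Hence
$$
|1-\ell_k|\ \mathbb P\{\text{wrong move}\}\le2\delta\ell_k+2\delta\sum_{j<k}2^{j-k}\ell_j . \tag{5}
$$

*Step 4: Descent.* Define the potential and the residual by
$$
D_k:=\int\mathbb E\,y_k\,d\alpha+\tau\int\mathbb E\,F(z_k)\,d\eta,\qquad
r_k:=\int\mathbb E\big[(\ell_k-1)_++\mathbf 1\{y_k>0\}(1-\ell_k)_+\big]d\alpha .
$$
Then $D_k\ge0$, $D_0\le3$ and $|\pi_k|\le1+r_k$. Since $|z_{k+1}-z_k|\le2\delta$, Taylor's theorem gives
$$
D_{k+1}-D_k\le\int\mathbb E\big[(y_{k+1}-y_k)(1-\ell_k)\big]d\alpha+4\delta^2\tau|\pi_k| .
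$$

If no move were wrong, the integral would equal $-\delta\tau r_k$. Clipping at $2$ does not affect this, because $\ell_k\le\Delta e^{-1/\tau}<1$ at that price. A wrong move adds at most $2\delta\tau|1-\ell_k|$. By (5),
$$
\frac{D_{k+1}-D_k}{\delta\tau}\le-r_k+12\delta|\pi_k|+8\delta\sum_{j<k}2^{j-k}|\pi_j| .
$$
Sum over $k<T$, and let $\bar r$ be the average of the $r_k$. We obtain $\bar r\le\delta+20\delta(1+\bar r)$, and so $\bar r\le42\delta$.

*Step 5: Optimality.* For every flow $\pi'$, weak duality gives
$$
\int w\,d\pi'\le\int\mathbb E\,y_k\,d\alpha+\tau\int\mathbb E\,(z_k)_+\,d\eta .
$$
On the other hand,
$$
\int w\,d\pi_k=\int\mathbb E[y_k\ell_k]\,d\alpha+\tau\int\mathbb E[z_kf(z_k)]\,d\eta .
$$
The first term is at least $\int\mathbb E\,y_k\,d\alpha-2r_k$. For the second, $\tau z_k\ge-5$ implies
$$\tau z_kf(z_k)\ge\tau(z_k)_+-\delta f(z_k)-5e^{-\delta/\tau}.$$
Therefore $\int w\,d\pi_k\ge\int w\,d\pi'-6\delta-3r_k$. Averaging over $k$ shows that $\int w\,d\bar\pi\ge\int w\,d\pi'-132\delta$.

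By Jensen's inequality, the endpoint marginals of $\bar\pi$ exceed $\alpha$ by a total mass of at most $\bar r$. Scaling $\bar\pi$ down at the overloaded vertices gives a flow $\pi\le\bar\pi$ with $|\bar\pi-\pi|\le42\delta$. ∎

Combining Proposition 2 with Lemma 4 gives the main result. Below, $C$ denotes an absolute constant.

**Theorem 1 (Dimension-free worst-case expectation).** *Suppose that Assumption 1 holds and that $\phi$ is superlinear. Let $p\in[1,\infty)$, $\varepsilon\in(0,1/20]$ and $\beta\in(0,1/2]$, and put*
$$
q:=\big(2N\,L(\varepsilon)\,e^{K\theta^2}\big)^{(p/\varepsilon)^C}.
$$
*There is a randomized algorithm that, for every Borel $\Psi:\Xi\to[0,1]$, uses at most $q\log(1/\beta)$ oracle calls and arithmetic operations. It returns a number $\hat v$ and a sampler that uses at most $q$ calls per draw. With probability at least $1-\beta$, the following hold.*

*(i) $|\hat v-v(\Psi)|\le25\varepsilon$.*

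*(ii) The law $\hat\mu$ of the sampler satisfies $\|\hat\mu-\mu\|\le25\varepsilon$ for some $\mu\in\mathfrak M$ with $\mathbb E_\mu[\Psi]\ge v(\Psi)-25\varepsilon$.*

*Proof.* The flow problem of Definition 2 fits Lemma 4, with $\Delta_V=\sum_jM_j/\delta$ and $\Delta=\Delta_U=L\Delta_V$. Because $R_t$ is symmetric, sampling an edge given either endpoint takes one draw from $P_t$. Since $J\le p/\varepsilon^2+1$ and $Jh\le2\theta/\varepsilon$,
$$
\log(\Delta/\delta)\le(p/\varepsilon)^{O(1)}\big(\log(2NL)+K\theta^2\big). \tag{6}
$$

Give each edge the vector $b:=(1,\Psi(\xi),\varepsilon c_j,\varepsilon\bar\phi'(u))\in[-1,1]^4$, and write $b(\pi):=\int b\,d\pi$. Take a $\delta$-net of the unit sphere of $\ell_1^4$, of size $\delta^{-O(1)}$. For each $\lambda$ in the net, apply Lemma 4 to $w=\langle\lambda,b\rangle$ to obtain $\bar\pi^\lambda$ and $\pi^\lambda$.

For every flow $\pi$, the vector $b(\pi)$ is within $\ell_\infty$ distance $176\delta$ of the convex hull of the $b(\pi^\lambda)$. Otherwise a separating direction, rounded to the net, would contradict Lemma 4.

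Estimate each $b(\bar\pi^\lambda)$ by testing $O(\Delta^2\delta^{-2}\log\frac1{\delta\beta})$ edges drawn from $\eta/\Delta$. By Hoeffding's inequality, with probability at least $1-\beta$ all the estimates $\hat b^\lambda$ have $\ell_\infty$ error at most $\delta$. Assume that this event occurs. Each $\hat b^\lambda$ is then within $43\delta$ of $b(\pi^\lambda)$. Hence every $b(\pi)$ is within $219\delta\le\varepsilon^2$ of the convex hull of the $\hat b^\lambda$.

Conditions (4) are linear in $b(\pi)$, and one unit of slack corresponds to $\varepsilon^2$ in each coordinate. Let $\hat v$ be the maximum of the second coordinate over the convex combinations of the $\hat b^\lambda$ that satisfy (4) with $k=2$. This is a linear program of size $\delta^{-O(1)}$. By Proposition 2(i), it is feasible and $\hat v\ge v(\Psi)-6\varepsilon$.

Let $\pi$ and $\bar\pi$ be the combinations of the $\pi^\lambda$ and of the $\bar\pi^\lambda$ with the optimal weights. Then $\pi$ is a flow with slack $3$, and $|\int\Psi\,d\pi-\hat v|\le\varepsilon^2$. Proposition 2(ii) gives a $\mu\in\mathfrak M$ with $\|\mu-g_\pi\nu\|\le16\varepsilon$. Therefore
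$$
v(\Psi)\ \ge\ \mathbb E_\mu[\Psi]\ \ge\ \hat v-17\varepsilon\ \ge\ v(\Psi)-23\varepsilon ,
$$
which proves (i).

The sampler draws $\lambda$ according to the optimal weights, draws an edge from $\eta/\Delta$, and applies the test for $\lambda$. It repeats this until an edge is accepted, and outputs that edge's coordinate $\xi$. After $\lceil2\Delta\log(1/\varepsilon)\rceil$ failures it outputs a draw from $\nu$ instead, which happens with probability at most $\varepsilon$.

An accepted edge has law $\bar\pi/|\bar\pi|$, which is within $4\varepsilon^2$ of $\pi$. Thus $\|\hat\mu-\mu\|\le19\varepsilon$, which proves (ii). The complexity bound follows from (6) and Lemma 4. ∎

**Corollary 1 (The minimax problem).** *In the setting of Theorem 1, let $X$ be a closed convex subset of a Euclidean space, with diameter $D$ and a projection oracle. Let $\Psi:X\times\Xi\to[0,1]$ be Borel and convex in $x$, with an oracle for subgradients of norm at most $G$. Write $v(x):=v(\Psi(x,\cdot))$. Then $O\big((1+GD/\varepsilon)^2\,q\log(1/\varepsilon)\big)$ oracle calls suffice to find $\bar x\in X$ with*
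$$
\mathbb E\,v(\bar x)\le\inf_{x\in X}v(x)+80\varepsilon .
$$

*Proof.* Run projected online subgradient descent for $T=\lceil(GD/\varepsilon)^2\rceil$ steps. At $x_k$, apply Theorem 1 to $\Psi(x_k,\cdot)$ with $\beta=\varepsilon$, draw $\xi_k$ from the sampler, and use the loss $\Psi(\cdot,\xi_k)$. The standard regret bound [27] gives
$$\sum_k\big[\Psi(x_k,\xi_k)-\Psi(x,\xi_k)\big]\le GD\sqrt T\qquad\text{for all }x\in X.$$
By Theorem 1(ii), $\mathbb E\Psi(x_k,\xi_k)\ge\mathbb Ev(x_k)-51\varepsilon$ and $\mathbb E\Psi(x,\xi_k)\le v(x)+26\varepsilon$. Since $v$ is convex, the average $\bar x$ of the iterates has the stated property. ∎

## 4. Applications

### 4.1. Data-Driven Problems and Point Processes

**Example 2 (Kernel density estimates).** Let $\nu$ be the Gaussian kernel estimate with bandwidth $\sigma$ built from $N$ observations in $\mathbb R^n$, and use Kullback–Leibler divergence. By Proposition 1(ii), Theorem 1 applies with
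$$
q=\big(2N\,e^{\rho/\varepsilon+4\theta^2/\sigma^2}\big)^{(p/\varepsilon)^C}.
$$
Each draw costs $O(nN)$ operations. For fixed $p$ and $\varepsilon$, the problem is therefore solvable in time polynomial in $n$ and $N$ whenever $\rho$ and $\theta^2/\sigma^2$ are $O(\log(nN))$. Nothing is assumed about the data.

**Example 3 (Systems driven by Poisson arrivals).** The point process applications in [13] use losses that are sums over arrivals. By Proposition 1(iv), Theorem 1 applies to every measurable $[0,1]$-valued functional of a homogeneous Poisson sample path, with the Euclidean distance between arrival times. An example is the indicator that a simulated queue overflows. The number of simulation runs does not depend on the arrival rate.

### 4.2. Ordinary Wasserstein Balls with Gaussian Noise

Suppose that the input is subject to independent noise after the adversary has acted. The loss is then
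$$\Psi_\sigma(\xi):=\mathbb E\,\Psi(\xi+\sigma Z),\qquad Z\sim N(0,I_n).$$
This loss need not be concave, even locally. We now return to problem (1), with no divergence constraint and an arbitrary center, such as an empirical distribution.

**Theorem 2 (Arbitrary nominal distribution).** *Let $\nu$ be any distribution on Euclidean $\mathbb R^n$, let $\Psi:\mathbb R^n\to[0,1]$ be Borel, and let $\sigma>0$. For $p,\varepsilon,\beta$ as in Theorem 1, the value*
$$v_\sigma:=\sup\{\mathbb E_\mu[\Psi_\sigma]:W_p(\mu,\nu)\le\theta\}$$
*can be estimated within $30\varepsilon$, with probability at least $1-\beta$, using at most*
$$
\exp\big((p/\varepsilon)^C(1+\theta/\sigma)^4\big)\log(1/\beta)
$$
*evaluations of $\Psi$ and draws from $\nu$, and $O(n)$ times as many other operations.*

*If $X$ and $\Psi(x,\xi)$ are as in Corollary 1, the corresponding minimax problem can be solved to expected accuracy $90\varepsilon$. The number of oracle calls is the bound above with $\beta=\varepsilon$, multiplied by $O((1+GD/\varepsilon)^2)$.*

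*Proof.* The idea is to move a small part of the noise into the nominal distribution. By scaling, assume that $\sigma=1$. Put
$$
r:=\theta\varepsilon^{-1/p},\qquad s:=\frac\varepsilon{2+2r},\qquad\rho:=\frac{r^2}{2s^2},\qquad k:=\lceil\rho/\varepsilon^2\rceil .
$$
Let $\omega=(\zeta,Z_1,\dots,Z_k)$, where $\zeta\sim\nu$ and the $Z_i$ are independent standard Gaussian vectors. Let $z\sim N(0,s^2I)$ be independent of $\omega$. Let $\nu'$ be the law of $(\omega,z)$, with the distance of Proposition 1(iii).

Let $\mathfrak M'$ be the set (2) around $\nu'$, with Kullback–Leibler divergence. Let $v'$ be the worst-case expectation over $\mathfrak M'$ of
$$
\Psi'(\omega,z):=\frac1k\sum_{i=1}^k\Psi\big(\zeta+z+\sqrt{1-s^2}\,Z_i\big).
$$
We claim that $|v'-v_1|\le3\varepsilon$. Here $\log L(\varepsilon)=2r^2(1+r)^2/\varepsilon^3$, so both statements follow from the claim, Theorem 1 and Corollary 1.

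We use the entropy inequality $\lambda\,\mathbb E_Q[H]\le\mathrm{KL}(Q\|P)+\log\mathbb E_P[e^{\lambda H}]$. Let $\bar\Psi:=\Psi_{\sqrt{1-s^2}}$. Hoeffding's lemma gives $\mathbb E_{\nu'}e^{\lambda(\Psi'-\bar\Psi(\zeta+z))}\le e^{\lambda^2/8k}$ for all real $\lambda$. Consequently,
$$
\big|\mathbb E_{\mu'}[\Psi'-\bar\Psi(\zeta+z)]\big|\le\sqrt{\rho/2k}\le\varepsilon\qquad\text{for all }\mu'\in\mathfrak M'. \tag{7}
$$
For a random displacement $a$ with $\mathbb E|a|^p\le\theta^p$, write $\bar a:=a\mathbf 1\{|a|\le r\}$. Then $\mathbb P\{a\ne\bar a\}\le\varepsilon$.

*Lower bound on $v'$.* Any $\mu$ in the Wasserstein ball is the law of $\zeta+a$ for such an $a$. Take $(\zeta,a)$ independent of $z$ and the $Z_i$, and let $\mu'$ be the law of $(\omega,z+\bar a)$. Then $W_p(\mu',\nu')\le\theta$. By convexity, $\mathrm{KL}(\mu'\|\nu')\le r^2/2s^2=\rho$, so $\mu'\in\mathfrak M'$. Moreover,
$$\mathbb E\bar\Psi(\zeta+z+\bar a)=\mathbb E\Psi_1(\zeta+\bar a)\ge\mathbb E_\mu[\Psi_1]-\varepsilon .$$
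With (7), this gives $v'\ge v_1-2\varepsilon$.

*Upper bound on $v'$.* Any $\mu'\in\mathfrak M'$ is the law of $(\omega,z+a)$, where $(\omega,z)\sim\nu'$ and $\mathbb E|a|^p\le\theta^p$. Now $a$ may depend on $z$, and we must bound the advantage that this gives.

The function $\Gamma:=\Psi_{\sqrt{1/2-s^2}}$ is $1$-Lipschitz, because it is a $[0,1]$-valued function smoothed with standard deviation at least $1/2$. Let
$$H(\zeta,z,y):=\Gamma(\zeta+z+y)-\mathbb E_z\Gamma(\zeta+z+y).$$
Gaussian concentration gives $\mathbb E_ze^{\lambda H}\le e^{\lambda^2s^2/2}$ for all $\zeta$ and $y$. For $\lambda>0$, the entropy inequality gives
$$
\bar\Psi(\zeta+z+\bar a)-\Psi_1(\zeta+\bar a)=\mathbb E_{y\sim N(\bar a,I/2)}H\le\frac{r^2+\log\mathbb E_{y\sim N(0,I/2)}e^{\lambda H}}\lambda .
$$
The right side does not involve $a$. By Jensen's inequality its expectation is at most $r^2/\lambda+\lambda s^2/2$, whose minimum over $\lambda$ is $\sqrt2\,rs\le\varepsilon$.

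The law of $\zeta+\bar a$ lies in the Wasserstein ball. Hence $\mathbb E\bar\Psi(\zeta+z+a)\le v_1+2\varepsilon$, and (7) gives $v'\le v_1+3\varepsilon$. ∎

## 5. Discussions

Theorem 1 bounds likelihood ratios directly, and Theorem 2 does so through noise. In this section we show that some such bound is unavoidable. The lower bounds count only evaluations of the loss, and they allow unlimited computation.

### 5.1. Necessity of a Likelihood Ratio Bound

The proof of the next result is the familiar argument that a small set is unlikely to be queried. Its interest is that it applies to every ambiguity set.

**Theorem 3.** *Let $\mathfrak M$ be any nonempty set of distributions on $\Xi$, and let $\mathcal F$ be a class of Borel losses $\Xi\to[0,1]$ that contains $0$. Suppose that an algorithm makes $q\ge1$ evaluations and, for every $\Psi\in\mathcal F$, estimates $\sup_{\mu\in\mathfrak M}\mathbb E_\mu[\Psi]$ within $\varepsilon$ with probability at least $2/3$. Then there is a distribution $\bar\nu$ such that*
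$$
\Psi\in\mathcal F,\quad\bar\nu\{\Psi\ne0\}<\frac1{3q}\quad\Longrightarrow\quad\sup_{\mu\in\mathfrak M}\mathbb E_\mu[\Psi]\le2\varepsilon . \tag{8}
$$
*If $\mathcal F$ contains all indicators, then every $\mu\in\mathfrak M$ satisfies $\mu\le3q\,\bar\nu$ outside a set of $\mu$-measure at most $2\varepsilon$.*

*Proof.* Let $\bar\nu$ be the law of a uniformly chosen evaluation point when the loss is $0$. Run the algorithm on $0$ and on $\Psi$ with the same random numbers. The two runs differ with probability at most $q\,\bar\nu\{\Psi\ne0\}<1/3$, and each fails with probability at most $1/3$. So for some outcome they agree and both succeed, which proves (8).

For the last statement, apply (8) to the indicator of the set on which $\mu$ is singular to $\bar\nu$ or has density above $3q$. ∎

**Remark 1 (Dependence on the noise level).** In Theorem 2, let $\nu$ be the unit mass at $0$, let $\sigma=1$, and suppose that $k:=\min\{n,\lfloor\theta^2\rfloor\}\ge1$. Work in the first $k$ coordinates. For $a\in\{\pm1\}^k$, put
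$$A_a:=\{y:\langle y,a\rangle\ge k/2,\ |y|^2\le4k\}.$$
Then $N(a,I)(A_a)\ge0.19$. By Hoeffding's inequality, each $y$ lies in at most a fraction $e^{-k/32}$ of these sets, so one of them has $\bar\nu$-measure at most $e^{-k/32}$. By (8), accuracy $0.09$ requires $q\ge e^{k/32}/3$.

Thus the complexity in Theorem 2 must be exponential in $\min\{n,\theta^2/\sigma^2\}$. We have not closed the gap between the exponents $2$ and $4$.

### 5.2. Comparison of $\phi$-divergences

**Proposition 3.** *Let $\nu=N(0,I_n)$ and $\theta\le1$, and let $\mathfrak M$ be the set (2). Suppose that $\varepsilon\le1/6$ and $\phi(1-6\varepsilon)\le\rho/2$. An algorithm that estimates $v(\Psi)$ within $\varepsilon$, with probability at least $2/3$, for all $(10/\theta)$-Lipschitz $\Psi:\mathbb R^n\to[0,1]$ needs*
$$
q\ \ge\ \tfrac16\min\big\{2^n,\ L(12\varepsilon)^{1/5}\big\}
$$
*evaluations. In particular, the ordinary Wasserstein ball ($\phi=0$) requires $2^n/6$ evaluations.*

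*Proof.* Let $k$ be the largest integer such that $k\le n$ and $32^k\le L(12\varepsilon)$. It suffices to show that $q\ge2^k/3$. The two constant losses $0$ and $1$ force $q\ge1$, so we may assume that $k\ge1$. All sets and maps below act on the first $k$ coordinates.

Let $S$ be a translate of the lattice $(\theta/\sqrt k)\mathbb Z^k$, and put
$$\Psi(\xi):=\big(1-10\,\mathrm{dist}(\xi,S)/\theta\big)_+ .$$
The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. So under a uniformly random translation, any fixed point lies in $\{\Psi\ne0\}$ with probability at most $(\sqrt{2\pi e}/10)^k\le2^{-k}$. Fix a translate for which $\bar\nu\{\Psi\ne0\}\le2^{-k}$.

Let $T$ contract each lattice cell toward its center by the factor $1/10$. Then $|T\xi-\xi|\le\theta/2$ and $\Psi\circ T\ge1/2$. The set $B:=\{|\xi|\le2\sqrt k\}$ has $\nu(B)\ge3/4$. The measure $T_\#(\nu|_B)$ has density at most $10^ke^{\sqrt k+1/8}\le31^k$ with respect to $\nu$. Put
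$$
\mu:=\nu+6\varepsilon\big(T_\#(\nu|_B)-\nu|_B\big).
$$
Its density $g$ lies in $[1-6\varepsilon,32^k]$, and $\int(g-1)_+\,d\nu\le6\varepsilon$. On $[1,32^k]$ we have $\phi(u)\le\rho(u-1)/(12\varepsilon)$. Hence
$$I_\phi(\mu,\nu)\le\phi(1-6\varepsilon)+\rho/2\le\rho .$$
Also $W_p(\mu,\nu)\le\theta$, so $\mu\in\mathfrak M$. Finally, $\mathbb E_\mu[\Psi]\ge6\varepsilon\cdot\frac34\cdot\frac12>2\varepsilon$, and (8) gives $2^{-k}\ge1/(3q)$. ∎

**Corollary 2 (Dichotomy).** *Let $\nu=N(0,I_n)$. Fix $p$, $\theta$ and $\rho$, and let $\phi$ be finite near $1$.*

*(i) If $\phi$ is superlinear, then every fixed accuracy can be attained, for all Borel losses with values in $[0,1]$, with a number of evaluations that is independent of $n$.*

*(ii) Otherwise, every sufficiently small fixed accuracy requires $2^n/6$ evaluations, even for losses whose Lipschitz constant is independent of $n$.*

*Proof.* Part (i) is Theorem 1. In part (ii), $L(12\varepsilon)=\infty$ and $\phi(1-6\varepsilon)\le\rho/2$ for all small $\varepsilon$. Apply Proposition 3. If $\theta>1$, use its construction with $\theta=1$. ∎

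| Divergence | $\phi(u)$ | $L(\varepsilon)$ | Dimension-free |
|---|---|---|---|
| Kullback–Leibler | $u\log u-u+1$ | $e^{\rho/\varepsilon}$ | yes |
| Modified $\chi^2$ | $(u-1)^2$ | $1+\rho/2\varepsilon$ | yes |
| Likelihood ratio at most $B$ | $0$ on $[0,B]$, $\infty$ beyond | $B$ | yes |
| Burg, $\chi^2$, Hellinger, total variation | linear growth | $\infty$ for small $\varepsilon$ | no |
| None | $0$ | $\infty$ | no |

For Kullback–Leibler divergence, fixed $p$ and $\theta$, small fixed $\varepsilon$ and large $n$, the two bounds show that the complexity is $e^{\Theta(\rho)}$ as $\rho$ grows.

Gao and Kleywegt [13, Section 5.1] divide the divergences into the same two classes. They count it against the superlinear class that it excludes distributions that are singular to $\nu$. Corollary 2 shows that, for a Gaussian center and a black-box loss, this is exactly the class that makes the Wasserstein constraint computable.

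## 6. Conclusions

We replaced the distance constraint in Wasserstein DRSO by capacities on the steps of a diffusion, and we solved the resulting flow problem locally. For bounded losses this removes both the inner maximization oracle and the dependence on the dimension, provided that a superlinear divergence or Gaussian noise limits the likelihood ratios. Some limit of this kind is necessary.

Several questions remain. Our examples use Euclidean distances, and we do not treat other norms. The algorithm samples a nearly worst-case distribution, but it does not produce a short coupling of that distribution with $\nu$. Finally, the best dependence on $\varepsilon$ is unknown.

## Appendix A. Proofs for Section 2

*Proof of Proposition 1.* We use two published inequalities. Let $P_t$ be the semigroup generated by $\Delta-\nabla V\cdot\nabla$ on $\mathbb R^n$ or on a flat torus, where $\nu=e^{-V}d\xi$ is a probability measure and $\nabla^2V\succeq-KI$.

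The Davies–Gaffney inequality [11, 14] states that
$$R_t(A\times B)\le\sqrt{\nu(A)\nu(B)}\ e^{-d(A,B)^2/4t}.$$
Wang's Harnack inequality [2, 24] states that, for bounded $f\ge0$ and $a>1$,
$$
(P_tf(\zeta))^a\le P_t(f^a)(\xi)\,\exp\Big(\frac a{a-1}\cdot\frac{K\,d^2(\zeta,\xi)}{2(1-e^{-2Kt})}\Big).
$$
When $K=0$, the last fraction is read as $d^2/4t$. In general it is at most $d^2(\frac1{4t}+\frac K2)$. Taking $f=\mathbf 1_A$ and optimizing over $a$ gives
$$
\sqrt{-\log P_t\mathbf 1_A(\xi)}\le\sqrt{-\log P_t\mathbf 1_A(\zeta)}+d(\zeta,\xi)\Big(\frac1{\sqrt{4t}}+\sqrt K\Big). \tag{9}
$$

(i) Condition (a) is the Davies–Gaffney inequality. For (b), let $\gamma$ be the given measure, and let $A_0:=\{\zeta\in A:P_t\mathbf 1_A(\zeta)<m/2\}$. By reversibility and Jensen's inequality,
$$
\nu(A_0)^2\le\int(P_{t/2}\mathbf 1_{A_0})^2\,d\nu=\int_{A_0}P_t\mathbf 1_{A_0}\,d\nu\le\frac m2\,\nu(A_0).
$$
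So $\nu(A_0)\le m/2$, and $\gamma$ gives mass at least $m/2$ to pairs whose first coordinate is outside $A_0$. By (9), their second coordinates lie in the set
$$
B':=\Big\{\xi\in B:\ \sqrt{-\log P_t\mathbf 1_A(\xi)}\le\sqrt{\log(2/m)}+r/\sqrt{4t}+r\sqrt K\Big\}.
$$
Hence $\nu(B')\ge m/2$. Since $R_t(A\times B)\ge\int_{B'}P_t\mathbf 1_A\,d\nu$, we obtain
$$
\sqrt{\log(1/R_t(A\times B))}\le r/\sqrt{4t}+r\sqrt K+2\sqrt{\log(2/m)}. \tag{10}
$$

(ii) Let $\nu_i:=N(\widehat\xi^i,\sigma^2I)$. Its kernel $P^i_t$ from (i) maps $\zeta$ to
$$\widehat\xi^i+e^{-t/\sigma^2}(\zeta-\widehat\xi^i)+\sigma\sqrt{1-e^{-2t/\sigma^2}}\,Z,\qquad Z\sim N(0,I).$$
Put $w_i:=N^{-1}d\nu_i/d\nu$ and $P_t(\zeta,\cdot):=\sum_iw_i(\zeta)P_t^i(\zeta,\cdot)$. Then $R_t=N^{-1}\sum_iR_t^i$ is symmetric and satisfies (a).

For (b), choose $i$ such that $\gamma^i:=w_i(\zeta)\gamma$ has mass at least $m/N$. Its first marginal is at most $\nu_i/N$. For each center $\widehat\xi^j\ne\widehat\xi^i$, let $e_j$ be the unit vector from $\widehat\xi^i$ toward $\widehat\xi^j$. Delete from $\gamma^i$ the pairs for which
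$$\langle\zeta-\widehat\xi^i,e_j\rangle>\sigma\sqrt{2\log(2N/m)}\quad\text{for some }j.$$
By the Gaussian tail bound, mass at least $m/2N$ remains. Every remaining pair $(\zeta,\xi)$ has $|\xi-\zeta|\le r$, and therefore
$$
\frac{d\nu_j}{d\nu_i}(\xi)\le\exp\Big(\frac{\langle\xi-\widehat\xi^i,e_j\rangle_+^2}{2\sigma^2}\Big)\le H:=\Big(\frac{2N}m\Big)^2e^{r^2/\sigma^2}.
$$
Thus both marginals of the remaining measure are at most $H\nu_i$. Divide it by $H$, and apply (10) to $\nu_i$ with $K=0$ and mass $m':=m/(2NH)$. We have $\log(2/m')\le4\log(2N/m)+r^2/\sigma^2$ and $R_t\ge R^i_t/N$. This gives (b) with $K=4/\sigma^2$.

(iii) Let $P_t$ fix the $\Omega$-coordinate and act on the other coordinate by the Gaussian kernel above. Condition (a) follows by integrating over $\Omega$. Inequality (9) holds with $K=0$, and it is vacuous when $d=\infty$. The argument for (10) now applies unchanged.

(iv) Let $P_t$ add independent $N(0,2t)$ variables to the arrival times, reflect them into $[0,1]$, and sort them. Given $M$ arrivals, this is the image of the heat semigroup on the torus $(\mathbb R/2\mathbb Z)^M$ under the quotient by reflections and permutations. The quotient map is $1$-Lipschitz and sends the uniform distribution to the conditional law of $\nu$. The ordered simplex is isometrically embedded in the torus. So (a) and (9) pass to the quotient with $K=0$, and we conclude as in (iii). ∎

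*Proof of Lemma 1(ii).* For $f\in L^\infty(Q)$ with $0\le f\le1$, and Borel $a,b:\Xi\to[0,1]$, consider
$$
\int f(\zeta,\xi)\big(1-a(\zeta)-b(\xi)\big)\,dQ+\int a\,d\alpha_1+\int b\,d\alpha_2 .
$$
This is affine in $f$ and in $(a,b)$, and it is weak\* continuous in $f$, which ranges over a weak\* compact set. By the minimax theorem, the maximum over $f$ and the infimum over $(a,b)$ can be exchanged.

For fixed $(a,b)$, the maximum equals the average, over $u\in[0,1]$, of the values of the cuts $A=\{a\le u\}$, $B=\{b\le1-u\}$.

For fixed $f$, put $\pi=fQ$. The infimum equals $|\pi|-|(\pi_1-\alpha_1)_+|-|(\pi_2-\alpha_2)_+|$. Scaling $\pi$ down where its marginals are too large gives a feasible measure with at least this mass. ∎

## Appendix B. Proofs for Section 3

*Proof of Lemma 3.* Write $g^+:=(g-1)_+$ and $g^-:=(1-g)_+$, and define $\tilde g^\pm$ in the same way. Let $Q$ be the Markov kernel with $\gamma=\nu\otimes Q$, so that $\nu Q=g\nu$.

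Start paths according to the measure $g^-\nu$, and let them step according to $Q$. Upon each arrival at a point $\xi$, a path stops with probability $\kappa(\xi):=g^+(\xi)/g(\xi)$, where $0/0:=0$. The measures of the starting points of successive steps are
$$D_1=g^-\nu,\qquad D_{k+1}=(1-\kappa)(D_kQ).$$
Since $g^-+(1-\kappa)g=1$, induction gives $\sum_kD_k\le\nu$. Hence almost every path is finite, and the total measure of all steps is at most $\gamma$. The measure of the final points is at most $\kappa g\nu=g^+\nu$. It has mass $|g^-\nu|=|g^+\nu|$, so it equals $g^+\nu$.

Let $b:=d\gamma^b/d\gamma$. Retain a path $(\xi_0,\dots,\xi_k)$ with probability
$$
\frac{\tilde g^-(\xi_0)}{g^-(\xi_0)}\cdot\frac{\tilde g^+(\xi_k)}{g^+(\xi_k)}\cdot\prod_{i=1}^k\big(1-b(\xi_{i-1},\xi_i)\big).
$$
By the union bound, the discarded paths have mass at most $\|g-\tilde g\|+|\gamma^b|$.

The steps of the retained paths form a measure $\gamma''\le\gamma-\gamma^b$. Their initial and final points have measures $f^-\nu$ and $f^+\nu$, with $f^\pm\le\tilde g^\pm$. Telescoping along each path gives
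$$\gamma''_2-\gamma''_1=(f^+-f^-)\nu .$$

Place the measure $\nu-\gamma''_1$ on the diagonal and add it to $\gamma''$. This couples $\nu$ with $g'\nu$, where $g':=1+f^+-f^-$ lies between $1$ and $\tilde g$. Finally, $\|g'-g\|$ is twice the discarded mass. ∎

## References

[1] Awerbuch B, Khandekar R (2009) Stateless distributed gradient descent for positive linear programs. *SIAM J. Comput.* 38(6).

[2] Bakry D, Gentil I, Ledoux M (2014) *Analysis and Geometry of Markov Diffusion Operators* (Springer).

[3] Beigi S, Etesami O, Mahmoody M, Najafi A (2025) New algorithmic directions in optimal transport and applications for product spaces. arXiv:2509.21502.

[4] Birrell J, Ebrahimi R (2023) Adversarially robust deep learning with optimal-transport-regularized divergences. arXiv:2309.03791.

[5] Blanchet J, Kuhn D, Li J, Taşkesen B (2023) Unifying distributionally robust optimization via optimal transport theory. arXiv:2308.05414.

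[6] Blanchet J, Murthy K (2019) Quantifying distributional model risk via optimal transport. *Math. Oper. Res.* 44(2).

[7] Catoni O (2007) *PAC-Bayesian Supervised Classification* (Institute of Mathematical Statistics).

[8] Cetin S, Chen Y, Goldberg DA (2025) Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.

[9] Chen G, Fattahi S, Shafiee S (2026) Oracle-based distributionally robust optimization under optimal transport ambiguity sets. arXiv:2608.03075.

[10] Cohen JM, Rosenfeld E, Kolter JZ (2019) Certified adversarial robustness via randomized smoothing. *Proc. ICML*.

[11] Davies EB (1992) Heat kernel bounds, conservation of probability and the Feller property. *J. Anal. Math.* 58.

[12] De A, Mossel E, Neeman J (2021) Robust testing of low-dimensional functions. *Proc. STOC*. arXiv:2004.11642.

[13] Gao R, Kleywegt AJ (2023) Distributionally robust stochastic optimization with Wasserstein distance. *Math. Oper. Res.* 48(2). arXiv:1604.02199.

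[14] Grigor'yan A (2009) *Heat Kernel and Analysis on Manifolds* (American Mathematical Society).

[15] Hino M, Ramírez JA (2003) Small-time Gaussian behavior of symmetric diffusion semigroups. *Ann. Probab.* 31(3).

[16] Kapralov M, Mitrović S, Norouzi-Fard A, Tardos J (2020) Space efficient approximation to maximum matching size from uniform edge samples. *Proc. SODA*.

[17] Kellerer HG (1984) Duality theorems for marginal problems. *Z. Wahrsch. Verw. Gebiete* 67.

[18] Léonard C (2014) A survey of the Schrödinger problem and some of its connections with optimal transport. *Discrete Contin. Dyn. Syst.* 34(4).

[19] Mohajerin Esfahani P, Kuhn D (2018) Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations. *Math. Program.* 171.

[20] Monsaingeon L, Tamanini L, Vorotnikov D (2023) The dynamical Schrödinger problem in abstract metric spaces. *Adv. Math.* 426.

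[21] Neeman J (2014) Testing surface area with arbitrary accuracy. *Proc. STOC*.

[22] Sinha A, Namkoong H, Duchi J (2018) Certifying some distributional robustness with principled adversarial training. *Proc. ICLR*.

[23] Strassen V (1965) The existence of probability measures with given marginals. *Ann. Math. Statist.* 36(2).

[24] Wang FY (1997) Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probab. Theory Related Fields* 109.

[25] Wang J, Gao R, Xie Y (2021) Sinkhorn distributionally robust optimization. arXiv:2109.11926.

[26] Yoshida Y, Yamamoto M, Ito H (2012) Improved constant-time approximation algorithms for maximum matchings and other optimization problems. *SIAM J. Comput.* 41(4).

[27] Zinkevich M (2003) Online convex programming and generalized infinitesimal gradient ascent. *Proc. ICML*.
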